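# Visibility Is Not Enough for the Fast Marching Tree: Lower Bounds in the Plane and in Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic roadmap (PRM) with unrestricted connections needs a number of samples that depends only on the visibility properties of the free space, whatever its dimension or clearance. We ask whether the Fast Marching Tree algorithm (FMT\*), which searches such a roadmap lazily, inherits this guarantee, and we show that it does not. For every large $n$ we construct a thin planar free space, depending on $n$, that is the union of two convex polygons overlapping in a fixed fraction of its area. There, with probability tending to one, FMT\* on $n$ uniform samples finds no path for any connection radius or any number of nearest neighbors, while PRM needs a bounded number of samples. For every large dimension $d$ we then construct a single problem whose visibility, clearance, and diameter are controlled by absolute constants. For every sample size between 100 and $e^{\Omega(d)}$, PRM\* with its standard radius solves this problem with probability at least 0.99, and FMT\* fails with probability at least 0.99, again for every radius and number of neighbors. Finally, if edges are instead free independently with probability at least $\pi$, we show that radial FMT\* does at least as well as an obstacle-free roadmap on a random $\pi$-fraction of the samples.

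## 1 Introduction

Sampling-based motion planners come with two kinds of guarantees. The first assumes a solution with positive *clearance* and asks for samples in small balls along it. This approach underlies the theory of asymptotic optimality (Karaman and Frazzoli, 2011), and the sample sizes it yields are exponential in the dimension (see Tsao et al., 2020). The second assumes good *visibility* (Kavraki et al., 1995). In an *expansive* free space, the number of samples needed by PRM (Kavraki et al., 1996) is bounded in terms of three visibility parameters and the desired confidence (Hsu et al., 1999). Neither dimension nor clearance enters the bound, which has made expansiveness a standard explanation for the success of sampling in many dimensions (Hsu et al., 2006).

The FMT\* algorithm of Janson et al. (2015) grows a tree inside the roadmap. Each time it considers a sample, it collision-checks only the parent that would be best without obstacles. Janson et al. prove that FMT\* is asymptotically optimal with $O(n)$ expected collision-checks. They identify four conditions under which it misses an optimal parent (their Section 3.2), and they cite the expansiveness of robotics problems as a reason to expect good performance in practice (their Section 6.2.5). Later analyses treat smaller radii (Solovey and Kleinbort, 2018), deterministic samples (Janson et al., 2018), and replanning (Espahbodi Nia, 2025). All of these guarantees are of the first kind.

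Other lazy planners, such as Lazy PRM (Bohlin and Kavraki, 2000) and LazySP (Dellin and Srinivasa, 2016; Haghtalab et al., 2018), only postpone collision-checks. They find a path whenever the roadmap contains one, so they inherit its visibility guarantee. FMT\* can discard an unchecked edge for good. This raises a question that, to our knowledge, has not been studied: *does good visibility guarantee that FMT\* finds a path?*

*Statement of Contributions*: The answer is no, even when the radius or the number of neighbors is chosen with knowledge of the obstacles and the samples.

Theorem 4.1 shows that no sample bound in terms of visibility exists, already in the plane. In our example a fixed fraction of the points see the entire free space, and FMT\* still fails with probability tending to one. The example is thin and depends on $n$, so it is consistent with asymptotic optimality on each fixed problem.

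Theorem 4.7 shows that thinness is not needed in many dimensions. On a problem with constant visibility, clearance, and diameter, FMT\* needs $e^{\Theta(d)}$ samples before it succeeds reliably. PRM\*, run with the radius that Janson et al. prescribe, needs a constant number. In both examples, then, skipping collision-checks loses feasibility itself.

Both constructions use tree nodes that look like good parents and are consistently blocked. Theorem 5.1 shows that blocking alone is much less harmful: if edges are blocked independently, radial FMT\* loses no more than a corresponding thinning of the samples.

*Organization*: Section 2 defines the visibility condition. Section 3 recalls FMT\* and proves two properties of its recursion. Section 4 presents the lower bounds, Section 5 treats independent collisions, and Section 6 concludes. The lemmas of Section 4 are proved in the appendices.

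*Notation*: We write $\|\cdot\|$ for the Euclidean norm, $\mu$ for Lebesgue measure, and $\zeta_d$ for the volume of the unit ball in $\mathbb R^d$. Logarithms are natural. No constant has been optimized.

## 2 Problem Setup

A path planning problem consists of a compact free space $\mathcal X_{\rm free}\subset\mathbb R^d$, a point $x_{\rm init}\in\mathcal X_{\rm free}$, and an open set $\mathcal X_{\rm goal}\subset \mathcal X_{\rm free}$. Our examples use convenient units and can be shrunk into the unit cube without affecting the arguments. Two points *see* each other if the segment between them lies in $\mathcal X_{\rm free}$. Let $\nu$ be the uniform probability measure on $\mathcal X_{\rm free}$, and let $V$ consist of $x_{\rm init}$ and $n$ independent samples from $\nu$.

PRM with radius $r\in(0,\infty]$ joins all pairs in $V$ that see each other and are closer than $r$. It succeeds if $x_{\rm init}$ is connected to a sample in $\mathcal X_{\rm goal}$. By PRM\* we mean PRM with the radius of Janson et al. (2015, Theorem 4.1),
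$$
r_n=2(1+\eta)\left(\frac{\mu(\mathcal X_{\rm free})}{d\,\zeta_d}\right)^{1/d}\left(\frac{\log n}{n}\right)^{1/d},\qquad \eta>0. \tag{1}
$$

A connected free space is *$(\epsilon,\alpha,\beta)$-expansive* (Hsu et al., 1999) if two conditions hold. First, each point sees a set of $\nu$-measure at least $\epsilon$. Second, for each measurable subset $S$, the points of $S$ that see at least a $\beta$-fraction of the complement $S^c$ make up at least an $\alpha$-fraction of $S$. Our examples satisfy a stronger and simpler condition.

> **$\theta$-visible problem**: For any two points of $\mathcal X_{\rm free}$, the points that see both have $\nu$-measure at least $\theta$. In addition, $\nu(\mathcal X_{\rm goal})\ge\theta$.

**Lemma 2.1 (Visible problems are easy for PRM).** *The free space of a $\theta$-visible problem is $(\theta,\theta/2,\theta/2)$-expansive, and PRM with $r=\infty$ fails with probability at most $2(1-\theta)^{\lfloor n/2\rfloor}$.*

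*Proof.* The free space is connected, and each point sees measure at least $\theta$. Fix $S$ with $\nu(S^c)>0$, the other case being trivial. Let $E$ be the measure of the mutually visible pairs in $S\times S^c$. If $w$ sees $q\in S$ and $q'\in S^c$, then $(q,w)$ or $(w,q')$ is such a pair. Integrating over $(q,w,q')$ gives
$$\theta\,\nu(S)\nu(S^c)\le E\,\nu(S^c)+E\,\nu(S)=E.$$
Let $\Lambda$ be the set of points of $S$ that see at least a $\theta/2$-fraction of $S^c$. Then $E\le\nu(\Lambda)\nu(S^c)+\frac\theta2\nu(S)\nu(S^c)$, so $\nu(\Lambda)\ge\frac\theta2\nu(S)$.

PRM succeeds if the first half of the samples contains a goal sample and the second half contains a point that sees both $x_{\rm init}$ and the first goal sample. This gives the probability bound. ∎

## 3 The Lazy Recursion

### 3.1 High-Level Description

FMT\* has two versions. In the *radial* version, $N_x$ is the set of other points of $V$ closer to $x$ than $r$. In the *$k$-nearest* version, $N_x$ is the set of the $k$ other points nearest to $x$ (all of them if $k\ge n$). In both, we call $x$ and $z$ *neighbors* if $z\in N_x$ and $x\in N_z$.

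For a tree node $y$, let $c(y)$ be the length of its tree path from $x_{\rm init}$. Its *offer* to a sample $x$ is
$$o(y,x)=c(y)+\|y-x\|.$$
Initially $x_{\rm init}$ is open and all samples are unvisited. An iteration has three steps.

1. Select an open node $z$ of least cost. We say that $z$ is *expanded*.
2. For each unvisited neighbor $x$ of $z$, find the open node $y\in N_x$ with the least offer to $x$. If $y$ sees $x$, connect $x$ with parent $y$.
3. Open the newly connected samples and close $z$.

Ties are broken arbitrarily. A new node costs at least as much as $z$, so nodes are expanded in nondecreasing order of cost.

The algorithm stops when a goal sample is selected in step 1. For the analysis we let it continue until no node is open, and "the tree" means the final tree. FMT\* succeeds exactly when this tree contains a goal sample, and it returns the cheapest one.

### 3.2 Basic Properties and Intuition

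The following lemmas hold for both versions and all obstacles. The first adapts the ancestor argument of Janson et al. (2015, proofs of Theorem 3.2 and Lemma 4.2). They use that argument to bound costs from above. We will use it mainly to rule out edges.

**Lemma 3.1 (Blocked offers count).** *Let $x$ be a tree node with parent $y$. Let $w$ be a tree node that is not closed at the start of the iteration in which $x$ is connected. Then $c(x)\le o(w,x)$, whether or not $w$ sees $x$. In particular, this holds whenever $c(w)>c(y)$.*

*Proof.* Let $z$ be the node expanded in that iteration. Let $w'$ be the last node on the tree path to $w$ that is already in the tree when the iteration starts. Then $w'$ is open, because either $w'=w$ or $w'$ is yet to receive a child. The triangle inequality gives $o(w',x)\le o(w,x)$.

Suppose that $o(w',x)<c(x)$. Since $c(x)\le o(z,x)$ and $c(w')\ge c(z)$, we get $\|w'-x\|<\|z-x\|$. As $z\in N_x$, also $w'\in N_x$. This contradicts the choice of $y$.

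For the last statement, every closed node has cost at most $c(z)\le c(y)$. ∎

**Lemma 3.2 (Connection or decoy).** *Let a tree node $v$ and a sample $x$ be neighbors. Then at least one of the following holds.*

*(a) The sample $x$ is in the tree, and $c(x)\le o(v,x)$.*

*(b) Some node $w$ that is open when $v$ is expanded does not see $x$ and satisfies*
$$c(w)\ge c(v),\qquad o(w,x)\le o(v,x),\qquad \|w-x\|\le\|v-x\|.$$

*Proof.* If $x$ is connected no later than the iteration that expands $v$, Lemma 3.1 gives (a). Otherwise the collision-check for $x$ fails in that iteration. The node $w$ that was checked satisfies the first two inequalities, and these imply the third. ∎

We call the node $w$ in (b) a *decoy* for $(v,x)$. It corresponds to the four conditions of Janson et al. A single decoy makes a sample miss one parent. To make FMT\* fail, decoys must stop every route to the goal throughout the run.

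## 4 Analysis of FMT\* in Expansive Spaces

### 4.1 Failure in the Plane

**Theorem 4.1 (No visibility guarantee).** *Let $\theta=1/5000$. For every sufficiently large $n$ there is a planar $\theta$-visible problem whose free space is the union of two convex polygons that intersect in a set of $\nu$-measure at least $\theta$, and which has the following property. On $n$ samples, with probability tending to one as $n\to\infty$:*

*(i) radial FMT\* fails for every $r\in(0,\infty]$, and $k$-nearest FMT\* fails for every $k$;*

*(ii) PRM succeeds for every $r\ge5000\log(n)/n$.*

The free space is a flattened rectangle from which a wedge has been cut, leaving an upper and a lower jaw. The start is in the upper jaw, just past the tip of the wedge, and the goal is in the lower jaw. The wavefront in the lower jaw must first go back around the tip, so it trails the upper one slightly. The upper nodes are then decoys, and the lower wavefront stops at an unusually wide gap between its samples. Most of the proof consists in showing that no later connection revives it.

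*Proof.* Set
$$\ell=\frac{7\log n}{n},\qquad s=\frac{\ell}{10},\qquad g=n^{-3},\qquad h=n^{-5},$$
so that $nh\ll g\ll s$. In coordinates $(t,u)$, let
$$P=\bigl([-1,2]\times[-1,201]\bigr)\setminus\{|u|<(t+s)/4\}.$$
Its area lies in $[604,605]$. Define the upper, lower, and rear parts
$$U=P\cap\{u\ge (t+s)/4\},\qquad L=P\cap\{u\le-(t+s)/4\},\qquad R=P\cap\{t\le -s\}.$$
All three are convex, and $P=U\cup L$. Because of the wedge,
$$\text{no point of } U\setminus R \text{ sees a point of } L\setminus R. \tag{2}$$

Let $x_{\rm init}=(0,1)\in U\setminus R$. Let the goal be the open disk of radius $1/5$ about $(3/2,-3/4)$, which lies in $L\setminus R$. The goal has area $\pi/25$. The triangle $U\cap L$ has area $(1-s)^2/4$, and each of its points sees all of $P$. Hence the problem is $\theta$-visible.

Now multiply the $u$-coordinate by $h/202$, keeping the names of all sets, and take the result as the planning problem. This map preserves visibility and $\nu$. Writing $t_v$ for the abscissa of $v$, we have
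$$|t_v-t_w|\le\|v-w\|\le|t_v-t_w|+h. \tag{3}$$

We use four lemmas, proved in Appendix A.

**Lemma 4.2 (Typical samples).** *With probability tending to one, all of the following hold.*

- *(E1) The numbers $|t_v|$, $v\in V$, differ pairwise by at least $g$.*
- *(E2) Every open interval of length $\ell$ in $[-1,2]$ contains the abscissa of a sample in $U$.*
- *(E3) Every open interval of length $s/2$ in $[-2s,2\ell]$ contains the abscissa of a sample in $U$ and that of a sample in $L$.*
- *(E4) Some interval $I=[\gamma,\gamma+50\ell]\subset[1/2,1]$ contains no abscissa of a sample in $L$.*
- *(E5) Every interval of length $4\ell$ contains at most $24\log n$ sample abscissae. Every interval of length $50\ell$ in $[-1,2]$ contains more than $25\log n$.*

Assume (E1)–(E5) from now on. Call the parameter of FMT\* *large* if $r>50\ell$ or $k>25\log n$, and *small* otherwise. For a large parameter,
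$$\text{any two points of }V\text{ at distance at most }2\ell\text{ are neighbors.}\tag{4}$$
In the $k$-nearest case this follows from the first part of (E5).

By (E3), we can choose samples $b\in U$ and $v_0\in L$ with
$$-2s<t_{v_0}<-3s/2<t_b<-s.$$
Let $W$ be the set of samples in $L$ with abscissa at least $t_{v_0}$. Every tree node $w$ has $c(w)\ge|t_w|$. Call it *punctual* if $c(w)\le|t_w|+nh$.

**Lemma 4.3 (The upper wavefront).** *For a large parameter, every sample in $U$ and every sample with abscissa less than $t_b$ is a punctual tree node. In particular, so are $v_0$ and all points of $V\setminus W$.*

**Lemma 4.4 (Start of the lower wavefront).** *For a large parameter, every $x\in W$ with $t_x\le2\ell$ is a tree node with $c(x)\le t_x+4s+2nh$.*

**Lemma 4.5 (The lower wavefront takes short forward steps).** *For a large parameter, if $x\in W$ is a tree node with $t_x>2\ell$, then its parent $y$ lies in $W$ and satisfies $0<t_x-t_y\le\ell+5s$.*

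Suppose that the tree contains a goal sample. On the tree path to it, let $x$ be the first node that lies in $L$ and has $t_x>\gamma+50\ell$. By (2), its parent $y$ lies in $L\cup R$. By (E4) and the choice of $x$, we then have $t_y<\gamma$. Thus $t_x-t_y>50\ell$.

For a large parameter this contradicts Lemma 4.5. For a small radius it contradicts $y\in N_x$. For small $k$, more than $25\log n\ge k$ samples have their abscissa in $I$. By (E1) and (3), all of them are closer to $x$ than $y$ is, which again contradicts $y\in N_x$. This proves (i).

For (ii), divide $[-1,2]$ into cells of length $2000\log(n)/n$. Before flattening, $U$ and $L$ have height at least $2/5$ everywhere. The part of either set over a given full cell is therefore empty with probability at most $n^{-800/605}$. So, with probability tending to one, consecutive points of $V\cap U$, and likewise of $V\cap L$, are within $4000\log(n)/n+h<r$ of each other. By convexity, each of these two sets is connected in the roadmap. With probability tending to one there is also a sample in $U\cap L$ and a sample in the goal. ∎

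**Remark 4.6 (Consequence for expansive spaces).** By Lemma 2.1, all of these free spaces are $(\theta,\theta/2,\theta/2)$-expansive for the same $\theta$. Hence there is no threshold, depending only on the expansiveness parameters, the dimension, and $\nu(\mathcal X_{\rm goal})$, beyond which every sample size gives FMT\* a success probability of $1/100$. For a large parameter, Lemma 4.3 even places every sample of $U\cap L$ in the tree. FMT\* thus reports failure while holding order $n$ nodes that each see every goal sample.

### 4.2 Failure in Many Dimensions

The next example does not depend on $n$ and is not thin in any direction.

**Theorem 4.7 (Exponential separation).** *There is an absolute constant $\kappa>0$ such that, for every sufficiently large $d$, there is a $0.3$-visible problem in $\mathbb R^d$ with the following properties. Its free space lies in a ball of radius $6$, and it has a solution with clearance $1/5$. For $3\le n\le e^{\kappa d}$:*

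*(i) with probability at least $1-2e^{-n/18}-e^{-\kappa d}$, radial FMT\* fails for every $r\in(0,\infty]$ and $k$-nearest FMT\* fails for every $k$;*

*(ii) with probability at least $1-2(0.7)^n-e^{-\kappa d}$, PRM\* succeeds for every $\eta>0$.*

*Moreover, for all $n$:*

*(iii) radial FMT\* with $r\ge1$ fails with probability at most $101\exp(-n/120^{d})$.*

The construction widens the free space slightly at three places. In many dimensions these places receive nearly all of the samples. They still see each other, because a segment between nearly orthogonal vectors bends toward the axis. One of them contains the goal, one sees the goal, and one supplies decoys.

*Proof.* Let
$$Q=\bigl([-2,3]\times[-2,2]\bigr)\setminus\{|p_2|<p_1/4\},$$
$$p_0=(0,-1),\qquad p_A=(-1,0),\qquad p_B=(2,-1),\qquad p_G=(2,1).$$
The set $Q$ is the union of the convex pieces $Q\cap\{p_2\ge p_1/4\}$ and $Q\cap\{p_2\le-p_1/4\}$. The disk of radius $1/5$ about $p_A$ lies in both pieces. The disks of that radius about $p_G$ and $p_B$ lie in the upper and lower piece, respectively. Define
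$$\rho(p)=4-\tfrac1{10}\operatorname{dist}\bigl(p,\{p_A,p_B,p_G\}\bigr),$$
$$\mathcal X_{\rm free}=\{(p,u)\in Q\times\mathbb R^{d-2}:\|u\|\le\rho(p)\},\qquad x_{\rm init}=(p_0,0).$$
Since $Q$ has diameter less than $7$, we have $3.3\le\rho\le4$. The free space lies in the ball of radius $6$ about the origin. The polygonal path $\sigma$ through $(p_0,0)$, $(p_A,0)$, and $(p_G,0)$ has length less than $5$ and clearance at least $1/5$.

For $\varepsilon\in(0,1/10)$, let $A$, $B$, and $G$ be the sets of samples whose $p$-coordinate is within $\varepsilon$ of $p_A$, $p_B$, and $p_G$, respectively. We use two lemmas, proved in Appendix B.

**Lemma 4.8 (Lifted visibility).** *Two points $(p,u)$ and $(p',u')$ of $\mathcal X_{\rm free}$ see each other if the segment $pp'$ lies in $Q$ and $u\cdot u'\le1$.*

**Lemma 4.9 (Concentration).** *For fixed $\varepsilon$ there is $\kappa_1>0$ such that, for large $d$, each of the following fails with probability at most $e^{-\kappa_1d}$ for a sample $(p,u)$: it lies in $A\cup B\cup G$; it satisfies $\|u\|\ge\rho(p)-\varepsilon$; it satisfies $|u\cdot u'|\le\varepsilon$, where $u'$ is any given vector of norm at most $4$.*

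The three classes are equally likely, so each has probability $1/3-o(1)$ as $d\to\infty$. By the two lemmas, any two points of $\mathcal X_{\rm free}$ are both seen from all of class $A$ except a set of measure $o(1)$.

Let $\mathcal X_{\rm goal}$ be the union of all open balls of radius $\xi$ contained in $\{\|p-p_G\|<1/5,\ \|u\|<\rho(p)\}$. This goal is $\xi$-regular in the sense of Janson et al. For small enough $\xi=\xi(d)<1/20$, it has measure at least $0.3$ and contains the open ball of radius $1/20$ about $(p_G,0)$. The problem is therefore $0.3$-visible.

Let $\mathcal E$ be the event that every sample has the first two properties in Lemma 4.9 and that $|u\cdot u'|\le\varepsilon$ for every two distinct samples. Fix the absolute constant $\varepsilon$ so small that, on $\mathcal E$, all distances between points of $V$ are within $0.01$ of the following values.

| Pair | $x_{\rm init},A$ | $x_{\rm init},B$ | $x_{\rm init},G$ | same class | $B,G$ | $A,G$ or $A,B$ |
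|---|---|---|---|---|---|---|
| Distance | $\sqrt{18}$ | $\sqrt{20}$ | $\sqrt{24}$ | $\sqrt{32}$ | $6$ | $\sqrt{42}$ |

Set $\kappa=\min\{\kappa_1/4,1/10\}$. For $n\le e^{\kappa d}$ and large $d$, a union bound gives $\mathbb P(\mathcal E)\ge1-e^{-\kappa d}$. On $\mathcal E$, Lemma 4.8 shows that $x_{\rm init}$ sees all of $A\cup B$, and that every sample of $A$ sees all of $G$. The wedge hides $G$ from $x_{\rm init}$ and from $B$.

*Proof of (i).* The class $B$ is empty with probability at most $0.7^n\le e^{-n/18}$. By Hoeffding's inequality, $|A|>n/2$ with probability at most $e^{-n/18}$. Assume that $\mathcal E$ holds and that neither of these events occurs, so that $|A|\le|B|+|G|$.

If FMT\* succeeds, some $x\in G$ has a parent $y\in A$. We claim that $y$ and some $w\in B$ are children of $x_{\rm init}$.

In the radial version, $r>\|y-x\|>6$, so all of $A\cup B$ is connected in the first iteration.

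In the $k$-nearest version, $N_x$ contains $y$. By the table it also contains $x_{\rm init}$, all of $B$, and the rest of $G$. Hence $k\ge|B|+|G|+1>|A|$. It follows that $N_{x_{\rm init}}$ contains all of $A$ and some $w\in B$. Moreover, $x_{\rm init}$ is the nearest point to every sample. So $y$ and $w$ are neighbors of $x_{\rm init}$ and are connected in the first iteration. This proves the claim.

The table now gives $c(w)>c(y)$ and
$$o(w,x)\le\sqrt{20}+6+0.02<10.5<\sqrt{18}+\sqrt{42}-0.02\le c(x),$$
which contradicts Lemma 3.1.

*Proof of (ii).* On the disk of radius $1/5$ about $p_A$ we have $\rho\ge3.98$. Since $d\zeta_d=2\pi\zeta_{d-2}$,
$$\frac{\mu(\mathcal X_{\rm free})}{d\zeta_d}\ge\frac{3.98^{\,d-2}}{50}.$$
For $3\le n\le e^{\kappa d}$ and large $d$, equation (1) gives $r_n\ge(7.96-o(1))e^{-1/10}>7$. On $\mathcal E$, any sample of $A$ then joins $x_{\rm init}$ to any goal sample. Each of these two kinds of sample is missing with probability at most $0.7^n$.

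*Proof of (iii).* Place at most $101$ points along $\sigma$, including its endpoints, at spacing at most $1/20$. The open ball of radius $1/20$ about each has $\nu$-measure at least $120^{-d}$. Outside an event of the stated probability, every such ball contains a sample.

Starting from $x_{\rm init}$, these samples form a chain that ends in the goal. Its steps are shorter than $3/20$, and its points have clearance at least $3/20$. A decoy for a step $(v,x)$ would lie within $3/20$ of $x$ and so would see $x$, which is impossible. By Lemma 3.2, the whole chain is in the tree. ∎

## 5 Extension: Independent Collisions

In both examples, the blocked offers are concentrated on the parents that FMT\* prefers. We now consider unstructured clutter, using the model of independently blocked edges that is also used by Haghtalab et al. (2018). The proof follows the idea of the classical comparison between site and bond percolation (Hammersley, 1961). It applies here because, by Lemma 3.1, the *first* parent checked for a sample is already good enough.

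**Theorem 5.1 (Independent collisions).** *Fix $V$ and $r$. Suppose that each pair at distance less than $r$ is collision-free with probability at least $\pi\in(0,1]$, independently of the other pairs. Then radial FMT\* can be coupled with a set $V'$, containing $x_{\rm init}$ and each sample independently with probability $\pi$, so that the following holds. Every $x\in V'$ reachable from $x_{\rm init}$ in the obstacle-free $r$-disk graph on $V'$ is in the tree, and $c(x)$ is at most the length of a shortest path to $x$ in that graph.*

*Proof.* Give each sample $x$ an independent uniform variable $\omega_x\in[0,1]$, and reveal the state of a pair only when it is first checked. The first check made on behalf of $x$ concerns a pair $\{y,x\}$ that has not been checked before, since $x$ has never been open. Declare this pair free if $\omega_x$ is at most its probability of being free. Use fresh independent variables for all other pairs. Each variable is independent of the history preceding its use, so the run has the correct law.

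Let $V'=\{x_{\rm init}\}\cup\{x:\omega_x\le\pi\}$. A sample in $V'$ is connected at its first check. If $v$ is a tree node and the sample $x\in V'$ satisfies $\|v-x\|<r$, that check happens no later than the expansion of $v$. The proof of Lemma 3.1 uses no property of the obstacles, so $c(x)\le c(v)+\|v-x\|$. Induction along a shortest path in $V'$ completes the proof. ∎

In particular, the cost returned by FMT\* is stochastically no larger than that of obstacle-free PRM on the thinned samples with the same radius. The comparison holds in every dimension and for every sample size.

## 6 Conclusions

We have shown that the visibility guarantee of PRM does not extend to FMT\*, for any choice of radius or number of neighbors. In the plane, no visibility-based sample bound exists. In many dimensions, the gap is exponential even at constant clearance. These are worst-case results, and they do not conflict with the asymptotic optimality of FMT\* or with its reported performance on benchmarks. They do show that this performance cannot be deduced from expansiveness alone.

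Two questions remain open. First, the planar example has small volume relative to its diameter, and the second example needs large $d$. We do not know whether FMT\* has a clearance-free guarantee when the dimension is fixed and the free space fills a fixed fraction of the unit cube. Second, it would be useful to extend Theorem 5.1 to random obstacles of positive size, for which nearby edges are blocked together.

## Appendix A: Proofs for Lemmas 4.2–4.5

*Proof of Lemma 4.2.* We compute areas before flattening. The height of $P$ is at most $202$, and that of $U$ is at least $200$. The height of $L$ is at least $2/5$, and it is at most $1$ where $t\ge0$.

(E1) The absolute abscissa of a sample has bounded density, so the failure probability is $O(n^2g)=O(1/n)$.

(E2) Each interval in question contains an open cell of a fixed grid of spacing $\ell/2$. There are $O(n)$ cells. Each lacks a sample of $U$ with probability at most $\exp(-100\ell n/605)=n^{-700/605}$.

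(E3) Use a grid of spacing $s/4$. There are $O(1)$ cells, and each lacks a sample of $U$, or of $L$, with probability at most $\exp(-sn/6050)\to0$.

(E4) Take $\lfloor1/(100\ell)\rfloor$ non-overlapping intervals of length $50\ell$ in $[1/2,1]$. Each lacks a sample of $L$ with probability at least $(1-50\ell/604)^n\ge n^{-0.6}$. The number $Z$ of such empty intervals thus has $\mathbb EZ\to\infty$. The events are pairwise negatively correlated, since $(1-a-a')^n\le(1-a)^n(1-a')^n$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\mathbb P(Z=0)\to0$.

(E5) Each interval of length $4\ell$ that meets $[-1,2]$ lies in one of $O(n)$ fixed intervals of length $5\ell$, whose expected counts are at most $12\log n$. Each interval of length $50\ell$ in $[-1,2]$ contains one of $O(n)$ fixed intervals of length $25\ell$, whose expected counts are at least $56\log n$. By the Chernoff bounds, a count of the first kind exceeds $24\log n$ with probability at most $n^{-4}$. A count of the second kind is below $28\log n$ with probability at most $n^{-7}$. ∎

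*Proof of Lemma 4.3.* Consider a polygonal path from $x_{\rm init}$ to $x$ with vertices in $V$. If its abscissae are not monotone, then (E1) makes its length at least $|t_x|+2g$. If they are monotone, then (3) makes its length at most $|t_x|+nh$.

We induct on $|t_x|$ over the samples named in the lemma. Among the points of $V\cap U$ other than $x$ whose abscissa lies between $0$ and $t_x$, including $x_{\rm init}$, let $v$ have the abscissa closest to $t_x$. By induction $v$ is punctual. By (E2), $\|v-x\|\le\ell+h$, so $v$ and $x$ are neighbors by (4). Furthermore,
$$o(v,x)\le|t_x|+(n+1)h<|t_x|+2g.$$
If Lemma 3.2(a) holds, the tree path to $x$ is therefore monotone, and $x$ is punctual.

Otherwise let $w$ be a decoy. The tree path to $w$, extended by the segment $wx$, has length at most $o(v,x)$ and so is monotone. Thus $w$ is punctual, and $c(w)\ge c(v)$ gives $|t_w|\ge|t_v|$ by (E1). There are three cases.

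- If $x\notin U$, then $t_x<t_b$. Hence $t_x\le t_w\le t_v\le t_b$, and $w,x\in R$.
- If $x\in U$ and $w\notin U$, then by (2) the tree path to $w$ has a vertex in $R$. Monotonicity gives $w,x\in R$.
- In the remaining case, $w,x\in U$.

In each case $w$ sees $x$ by convexity, a contradiction. ∎

The last two proofs share two observations. First, by (2), the tree path to any node in $L$ has a vertex in $R$, possibly its endpoint. Therefore
$$c(v)\ge t_v+2s\qquad\text{for every tree node }v\in L. \tag{5}$$

Second, suppose that the parameter is large, that $v,x\in W$ with $t_v<t_x$, and that $w$ is a decoy for $(v,x)$. Then
$$w\text{ is punctual},\qquad t_w>0,\qquad t_w\ge t_v+2s-nh. \tag{6}$$
Indeed, $w$ does not see $x$, so $w\notin L$. Thus $w\ne v$, and $w$ is punctual by Lemma 4.3. From $\|w-x\|\le\|v-x\|$ and (3) we get $t_w\ge t_v-h$, so $t_w\ge t_v+g$ by (E1). If $t_w\le0$, then $c(w)\le|t_w|+nh<|t_v|\le c(v)$, contrary to the definition of a decoy. So $t_w>0$, and (5) gives $t_w+nh\ge c(w)\ge c(v)\ge t_v+2s$.

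*Proof of Lemma 4.4.* The node $v_0$ is punctual, so $c(v_0)\le t_{v_0}+4s+nh$. Let $v,x$ be consecutive points of $W$ in order of abscissa, with $t_x\le2\ell$, and suppose that $v$ is in the tree. By (E3), $t_x-t_v\le s/2$, so they are neighbors. A decoy $w$ would satisfy
$$t_w\le t_x+\|v-x\|\le t_v+s+h,$$
contrary to (6). By Lemma 3.2, $x$ is in the tree and $c(x)-t_x\le c(v)-t_v+h$. There are at most $n$ such steps. ∎

*Proof of Lemma 4.5.* We induct on the depth of $x$, so the statement is assumed for all proper ancestors of $x$ to which it applies.

*Step 1: the parent lies in $W$.* Suppose $y\notin W$. By (2), $y\in L\cup R$, and samples of $L$ outside $W$ lie in $R$. So $t_y=-a$ with $s\le a\le1$, and $y$ is punctual. Note that $c(x)\ge2a+t_x$.

By (E2) and Lemma 4.3, there is a punctual node $w$ with $a<t_w<a+\ell$. By (E1), $c(w)\ge a+g>c(y)$. Since $t_x>2\ell$, we have $2t_w-t_x<2a$. Hence
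$$o(w,x)\le\max\{t_x,\ 2t_w-t_x\}+(n+1)h<2a+t_x\le c(x),$$
which contradicts Lemma 3.1.

*Step 2: the step is short.* Follow parents from $y$ until reaching a node with abscissa at most $2\ell$, possibly $y$ itself. By induction, all of these nodes lie in $W$ and all of these edges point to the right. Lemma 4.4 and (3) give
$$c(y)\le t_y+4s+3nh\le t_y+5s.$$
Suppose $t_x-t_y>\ell+5s$. By (E2) and Lemma 4.3, there is a punctual node $w$ with $t_y+5s<t_w<t_x$. Since $t_y>-2s$, we have $t_w>0$. Then $c(w)>c(y)$, while (5) gives
$$o(w,x)\le t_x+(n+1)h<t_x+2s\le c(x).$$
This again contradicts Lemma 3.1.

*Step 3: the step points to the right.* Suppose $t_y>t_x$. Follow parents from $y$ to the first node $v$ with $t_v<t_x$, and let $v'$ be its child on this path. By induction, $v,v'\in W$ and
$$t_v<t_x<t_{v'}\le t_v+\ell+5s.$$
Thus $\|v-x\|\le2\ell$, and Lemma 3.2 applies to $(v,x)$.

By (E1) and (3), $\|v-x\|<\|v-v'\|$. Alternative (a) would therefore give $c(x)<c(v')$, which is impossible because $x$ descends from $v'$.

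So there is a decoy $w$, and it satisfies (6). It is open when $v$ is expanded, and $v'$ is connected no later than that iteration. Lemma 3.1 then gives
$$c(v')\le o(w,v'). \tag{7}$$
If $t_w<t_x$, then $o(w,v')\le t_{v'}+(n+1)h$. By (5), this contradicts (7).

If $t_w>t_x$, then (E1) gives $|t_w-t_{v'}|\le(t_w-t_x)+(t_{v'}-t_x)-2g$. Consequently,
$$
\begin{aligned}
o(w,v')&\le o(w,x)+(t_{v'}-t_x)-2g+h\\
&\le o(v,x)+(t_{v'}-t_x)-2g+h\\
&\le c(v)+(t_{v'}-t_v)-2g+2h\;<\;c(v').
\end{aligned}
$$
This also contradicts (7). Abscissae are distinct by (E1), so $t_y<t_x$. ∎

## Appendix B: Proofs for Lemmas 4.8 and 4.9

*Proof of Lemma 4.8.* For $\tau\in[0,1]$, let $(p_\tau,u_\tau)=(1-\tau)(p,u)+\tau(p',u')$ and $\bar\rho=(1-\tau)\rho(p)+\tau\rho(p')$. The function $\rho$ is $\frac1{10}$-Lipschitz, and $\|p-p'\|<7$. Hence $\rho(p_\tau)$ is at least both $\rho(p)-0.7\tau$ and $\rho(p')-0.7(1-\tau)$. Averaging these with weights $1-\tau$ and $\tau$ gives
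$$\rho(p_\tau)\ge\bar\rho-1.4\,\tau(1-\tau).$$
On the other hand, $u\cdot u'\le1$ gives
$$\|u_\tau\|^2\le\bar\rho^{\,2}-2\tau(1-\tau)\bigl(\rho(p)\rho(p')-1\bigr).$$
Since $\rho(p)\rho(p')-1\ge9.8$ and $\bar\rho\le4$, it follows that
$$\|u_\tau\|\le\bar\rho-2.4\,\tau(1-\tau)\le\rho(p_\tau).\qquad ∎$$

*Proof of Lemma 4.9.* Let $m=d-2$. The density of $p$ is proportional to $\rho(p)^m$, and $Q$ has area at most $20$. Comparing with the disk of radius $\varepsilon/2$ about $p_A$, the first property fails with probability at most
$$\frac{20}{\pi(\varepsilon/2)^2}\left(\frac{4-\varepsilon/10}{4-\varepsilon/20}\right)^m.$$
Given $p$, the vector $u$ is uniform in a ball of radius $\rho(p)\le4$. The second property therefore fails with probability at most $(1-\varepsilon/4)^m$.

Finally, the direction of $u$ is uniform. A uniform unit vector in $\mathbb R^m$ has inner product at least $a\in(0,1)$ with a given unit vector with probability at most $e^{-ma^2/2}$ (Ball, 1997, Lemma 2.2). Taking $a=\varepsilon/16$, the third property fails with probability at most $2e^{-m\varepsilon^2/512}$. ∎
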